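# Sparse Regression With Many Incomplete Features When Missingness Depends on the Outcome and the Latent Factors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Latent factor models make it feasible to regress an outcome on many incomplete features, provided that the features are missing at random. We ask what can be learned when missingness instead depends, in an unknown and arbitrary way, on the outcome and on the latent factors themselves. We consider a normal linear model with $n$ subjects and $p$ features, at most $s$ of which are active. We assume pervasive normal factors, independent normal feature errors, bounded variances, a nonvanishing proportion of complete cases, and small $s/p$ and $s\log p/n$. A procedure based on linear programming then selects variables at the signal strength needed with complete data, up to a constant. The coefficients are identified when at least two features are active, but need not be when only one is. Suppose further that there are no covariates besides the features, the sizes of the data types are comparable, some type has its own factor, no coefficient carries more than half of the squared norm, and $2\le s\le p^\nu$ for some $\nu<1$. If a record is incomplete with probability at most $q\le1/2$, then the minimax Euclidean error is of order
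$$(s\log p/n)^{1/2}+(qs)^{1/4}n^{-3/8}.$$

*Key words and phrases:* Berkson's bias, Factor models, Identifiability, Minimax rate, Multi-modality data, Nonignorable missingness, Variable selection

## 1. Introduction

In multi-platform genomics studies, an entire type of features is often unavailable for some subjects. Wong, Zeng, and Lin (2023) handled this problem by combining an outcome model with a factor model, whose shared and type-specific latent variables represent biological processes. Their penalized-likelihood estimator is consistent for estimation and selection when the features are missing at random and $p=O(n^\kappa)$ with $\kappa<1/5$. In their application, protein expressions were missing because too little tissue remained.

This example raises a question. The amount of usable tissue may depend on the severity of the disease and also on the biological processes that the factors represent. A factor specific to the protein data cannot be measured on a subject who has no protein data, so such a mechanism is not ignorable, however many features there are. Can the active features still be selected, and how accurately can their effects be estimated?

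Dependence of missingness on latent variables is familiar from shared-parameter models (Wu and Carroll, 1988) and latent ignorability (Harel and Schafer, 2009). The closest work on variable selection is that of Zhao, Yang, and Ning (2018), which builds on Liang and Qin (2000). They assumed that the probability of a complete record is a function of the outcome times a function of the features. They obtained selection consistency in high dimensions, but could estimate the coefficients only up to the dispersion parameter. The mechanisms considered here generally do not factor in that way. Sportisse, Boyer, and Josse (2020) gave consistent estimators for probabilistic principal components analysis when designated pivot variables do not affect the missingness. Ma et al. (2024) derived minimax rates for means, and for regression with missing responses, when a fraction of the data is subject to an arbitrary mechanism; see also Verchand et al. (2026). For a normal mean and a fixed fraction, their rate is logarithmic in $n$.

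We answer the question for a normal linear outcome model with pervasive factors, independent feature errors, sparse effects, and a nonvanishing proportion of complete cases. There are three findings.

First, variable selection is no harder than with complete data, up to a constant, even when $p$ is much larger than $n$. Second, the sizes of the effects are identified if at least two features are active, whereas the effect of a single active feature can be unidentified. The information comes from the correlation that conditioning on the outcome induces between its causes (Berkson, 1946). Third, this correlation is quadratic in the effects, which produces an unusual rate. When no effect dominates, and under the design conditions of Theorem 3, the minimax error is the complete-data error plus a term of order $(qs)^{1/4}n^{-3/8}$, where $q$ bounds the probability of an incomplete record. To our knowledge, neither the identification result nor this rate has appeared before.

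Several of our tools are borrowed. Regressing features on the outcome to avoid modeling the mechanism follows Tang, Little, and Raghunathan (2003), and the invariance of loadings under selection on factors goes back to Meredith (1964). Separating sparse effects from dense latent effects by robust regression or by null features is standard in confounder adjustment (Wang et al., 2017). Chatterjee and Carroll (2005) used independence in the population to recover a parameter that case-control sampling otherwise hides, which is similar in spirit to our second finding.

Section 2 sets out the model, and Section 3 constructs the estimator. Section 4 states the results, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2. Model, mechanism, and inverse regression

Let $Y$ be the outcome, $X$ be a $d$-vector of covariates, and $S$ be the $p$-vector formed from $K$ types of features $S^{(1)},\ldots,S^{(K)}$. We use the model of Wong, Zeng, and Lin (2023) with a normal linear outcome:
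$$
Y=\alpha^{\mathrm T}X+\beta^{\mathrm T}S+e,\qquad
S^{(k)}=\Gamma^{(k)}X+\Psi^{(0,k)}U^{(0)}+\Psi^{(k)}U^{(k)}+\epsilon^{(k)}.
$$
In stacked form, $S=\Gamma X+\Psi U+\epsilon$, where $U\sim N(0,I_r)$, $\epsilon\sim N(0,\Sigma)$, $\Sigma=\operatorname{diag}(\sigma_1^2,\ldots,\sigma_p^2)$, and $e\sim N(0,\sigma^2)$. The variables $X,U,\epsilon,e$ are independent. The rotation of the factors does not affect $\beta$, so we leave it unconstrained. Feature $j$ is *active* if $\beta_j\ne0$.

Let $M$ be the vector of indicators that the features are observed, and let $R=\prod_jM_j$. The data are $n$ independent copies of $(Y,X,M,M\circ S)$. We assume that
$$
M\text{ is independent of }S\text{ given }(Y,X,U). \tag{2.1}
$$
The conditional distribution of $M$ is unknown. It need not be smooth, and the probability of a complete record may vanish for some values of $(Y,X,U)$.

Define
$$
a=\Psi^{\mathrm T}\beta,\quad \tau^2=\sigma^2+\beta^{\mathrm T}\Sigma\beta,\quad
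\theta=\Sigma\beta/\tau^2,\quad \Lambda=\Psi-\theta a^{\mathrm T},\quad \Delta=\Sigma-\tau^2\theta\theta^{\mathrm T}.
$$
Regressing $\epsilon$ on $\beta^{\mathrm T}\epsilon+e$ gives
$$
S=(\text{a linear function of }X)+\Lambda U+\theta Y+\eta,\qquad \eta\sim N(0,\Delta), \tag{2.2}
$$
with $\eta$ independent of $(X,Y,U)$. By (2.1), $\eta$ is independent of $(X,Y,U,M)$, so (2.2) also holds among the complete cases. The vectors $\theta$ and $\beta$ have the same signs, and
$$
\beta_j=\frac{\tau^2\theta_j}{\Delta_{jj}+\tau^2\theta_j^2}. \tag{2.3}
$$

The main difficulty is the scalar $\tau^2=\operatorname{var}(Y\mid X,U)$, because the mechanism distorts the distribution of $(Y,U)$. Two relations carry information about it:
$$
V\equiv\operatorname{var}(Y\mid X)=\tau^2+\|a\|^2,\qquad \Delta_{jk}=-\tau^2\theta_j\theta_k\quad(j\ne k).
$$
Their usefulness is measured by
$$
A=\|\Psi^{\mathrm T}\beta\|^2,\qquad D=\Big(\sum_{j\ne k}\beta_j^2\beta_k^2\Big)^{1/2}.
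$$
Here $A$ is the outcome variance explained by the factors, and $D>0$ exactly when at least two features are active. Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm.

## 3. Construction of the estimator

Split the subjects into two halves. Among the complete cases of the first half, regress $S$ on $(X,Y)$ by least squares. Let $\hat z$ be the vector of coefficients of $Y$, and let $\hat G$ be the residual covariance matrix, normalized by the residual degrees of freedom. Let $\tilde G$ be the same matrix for the second half. Let $\hat V$ be the residual mean square from regressing $Y$ on $X$ in all subjects.

The estimator uses a partition $(J_1,J_2)$ of the features, constants $L,L_1,L_2,L_3$, and a confidence parameter $t\ge1$. Write $\rho=\{(\log p+t)/n\}^{1/2}$. For a set $I$ of features, let $\mathcal W(I)$ consist of the $p$-vectors $w$ supported on $I$ with $\|w\|_\infty\le L_1/p$.

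**Step 1 (selection).** Given a set $E$ of features and $h\in\{1,2\}$, let $\hat w$ minimize
$$
\sum_{j\in J_h}|\hat z_j-(\hat Gw)_j|\quad\text{over }w\in\mathcal W(J_{3-h}\setminus E). \tag{3.1}
$$
Put $\tilde\theta_j(E)=\hat z_j-(\hat G\hat w)_j$ for $j\in J_h$. Select $\mathcal T=\{j:|\tilde\theta_j(\emptyset)|>L_2\rho\}$. Set $\hat\theta_j=\tilde\theta_j(\mathcal T)$ for $j\in\mathcal T$, and $\hat\theta_j=0$ otherwise.

**Step 2 (removal of the factors).** Let $e_j$ be the $j$th unit vector. For $j\in\mathcal T$ and $h\in\{1,2\}$, let $u_{jh}$ minimize
$$
\max_{k\in J_{3-h}\setminus\mathcal T}|(\hat Gu)_k|\quad\text{over }u=e_j-v,\ \ v\in\mathcal W(J_h\setminus\mathcal T).
$$
Put $\hat\Delta_{jj}=u_{j1}^{\mathrm T}\hat Gu_{j2}$.

**Step 3 (an interval for $\tau^2$).** With sums over distinct $j,k\in\mathcal T$, compute
$$
Q=\sum\hat\theta_j\hat\theta_k\,u_{j1}^{\mathrm T}\tilde Gu_{k2},\qquad
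\hat D^2=\sum\hat\theta_j^2\hat\theta_k^2,\qquad
\hat\omega=(t/n)^{1/2}+|\mathcal T|^{1/2}\rho\|\hat\theta\|.
$$
Let $\mathcal I=\{y\in[L^{-1},L]:|Q+y\hat D^2|\le L_3\hat D\hat\omega\}$.

**Step 4 (estimation).** Let $\hat\beta_j(y)=y\hat\theta_j/(\hat\Delta_{jj}+y\hat\theta_j^2)$ for $j\in\mathcal T$, and $\hat\beta_j(y)=0$ otherwise. Let $\hat\tau^2$ be the point of $\mathcal I$ nearest to $\hat V$. The estimator is $\hat\beta=\hat\beta(\hat\tau^2)$.

When $X=1$, one more step gives the optimal dependence on the proportion of incomplete records. For this version, we reserve one third of the subjects and apply Steps 1–4 to the rest.

**Step 5 (refinement).** Let $\hat v$ be the squared interquartile range of $\hat\beta^{\mathrm T}S$ among the reserved complete cases, divided by that of the standard normal distribution. Let $\check\tau^2$ be the point of $\mathcal I$ nearest to
$$\check V=\hat V-\hat v+\hat\tau^2\hat\theta^{\mathrm T}\hat\beta,$$
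and set $\check\beta=\hat\beta(\check\tau^2)$.

If a step is undefined, we return zero. All optimizations are linear programs. The procedure does not use the number of factors, the sparsity level, or the mechanism.

## 4. Properties of the estimator and lower bounds

Let $\psi_j^{\mathrm T}$ be the $j$th row of $\Psi$. The following conditions involve a constant $L\ge4$.

**(A1)** The mechanism satisfies (2.1), and $P(R=1)\ge L^{-1}$.

**(A2)** $\|X\|\le L$ and $\lambda_{\min}\{\mathrm E(XX^{\mathrm T}\mid R=1)\}\ge L^{-1}$.

**(A3)** For all $j$, $\|\psi_j\|\le L$ and $L^{-1}\le\sigma_j^2\le L$. For $h=1,2$, $\lambda_{\min}(\sum_{j\in J_h}\psi_j\psi_j^{\mathrm T})\ge p/L$.

**(A4)** $\sigma^2\ge L^{-1}$, $V\le L$, and at most $s$ features are active, where $s\ge1$.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $L$.

**Remark 1.** Condition (A3) says that the factors are pervasive in both parts of the partition. If they are pervasive in the full set of features, then Hoeffding's inequality shows that a random partition satisfies (A3), with a larger constant, with probability at least $1-Ce^{-cp}$. Condition (A1) allows any missing-data pattern among the incomplete records.

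**Theorem 1.** *There are constants $L_1,L_2,L_3,c_0$, depending only on $L$, with the following property. Suppose that (A1)–(A4) hold, $s\le c_0p$, and $s\rho^2\le c_0$. Then, with probability at least $1-Ce^{-t}$,*

1. *every nonzero $\hat\beta_j$ has the sign of $\beta_j$, no inactive feature is selected, and $\hat\beta_j\neq0$ whenever $|\beta_j|\ge C\rho$; and*
2. *with $\omega=(t/n)^{1/2}+s^{1/2}\rho\|\beta\|$ and $\omega/0=\infty$,*
$$
\|\hat\beta-\beta\|\le Cs^{1/2}\rho+C\|\beta\|\min(A,\ \omega/D).
$$

**Corollary 1.** *Let $s\le c_0p$. Suppose that two models satisfy (A1)–(A4) with the same partition and give the same distribution of the observed data. Then they have the same active features. If the number of active features is not one, then they have the same $\beta$.*

**Remark 2.** With $t=\log p$, part 1 gives exact selection when all nonzero effects exceed $C(\log p/n)^{1/2}$. For $s\le p^\nu$ with $\nu<1$, this order is necessary even with complete data and independent features (Wainwright, 2009). For a fixed model with two or more active features, part 2 gives root-$n$ consistency.

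The next theorem shows that $A$ and $D$ reflect real obstacles. Say that a mechanism is *blockwise* if it satisfies (2.1), types $1,\ldots,K-1$ are always observed, and type $K$ is either entirely observed or entirely missing.

**Theorem 2.** *Let $X=1$. Take any parameter value that satisfies (A3) and (A4), has all its active features in type $K$, and has $A_K\equiv\|\Psi^{(K)\mathrm T}\beta^{(K)}\|^2>0$. In each case below, there are a second parameter value and a blockwise mechanism for each of the two values. The second value has the same active features and block structure, and satisfies (A3) and (A4) with $2L$ in place of $L$. The two distributions of the observed sample are within total variation distance $1/4$.*

1. *For any $q\in(0,1/2]$, both mechanisms can be chosen with $P(R=0)\le q$, and the second coefficient vector $\beta'$ satisfies*
$$\|\beta'-\beta\|\ge c\|\beta\|\min\{qA_K,\ (n^{1/2}D)^{-1}\}.$$
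*If exactly one feature is active, the two distributions of the observed data are identical.*
2. *For $n\ge C$, the first mechanism can be chosen completely at random, and the second with $1/4\le P(R=1\mid Y,U)\le3/4$, such that*
$$\|\beta'-\beta\|\ge c\|\beta\|\min\{A_K/\log n,\ (n^{1/2}D)^{-1}\}.$$

**Remark 3.** The effect of a single active feature that loads on a type-specific factor can therefore be unidentified, even if only one percent of the subjects lack that type. Bounding the probability of observation away from zero helps little: by part 2, no estimator of that effect converges uniformly faster than $1/\log n$. A second active feature restores identification.

For the minimax result, let $X=1$, and fix $K$ and the numbers of factors, with at least one factor specific to type $K$. Suppose that each type has at least a fixed fraction of the $p$ features in each of $J_1$ and $J_2$, and that $L$ is large enough in terms of these quantities. Let $\mathcal P(s,q)$ consist of the models that satisfy (A1)–(A4), $P(R=0)\le q$, and $\|\beta\|_\infty^2\le\|\beta\|^2/2$. Define
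$$
\mathcal R(s,q)=\inf\Big\{x:\text{some estimator }\tilde\beta\text{ has }\sup_{\mathcal P(s,q)}P(\|\tilde\beta-\beta\|>x)\le1/4\Big\}.
$$

**Theorem 3.** *Fix $\nu<1$. Suppose that $p\ge C$, $2\le s\le p^\nu$, $s\log p\le cn$, and $0\le q\le1/2$. Then*
$$
\mathcal R(s,q)\asymp\Big(\frac{s\log p}{n}\Big)^{1/2}+\frac{(qs)^{1/4}}{n^{3/8}},
$$
*where all constants depend only on $L$, $\nu$, and the fixed quantities above. The estimator $\check\beta$, with $t$ a large constant, attains this rate. The lower bound holds already for blockwise mechanisms.*

**Remark 4.** The second term dominates exactly when the bound $nq$ on the expected number of incomplete records exceeds $n^{1/2}s\log^2p$ in order. If $s\log^2p\ge n^{1/2}$, the complete-data rate holds for every $q\le1/2$.

The exponent $3/8$ comes from a balance. When $\|\beta\|=x$, the mechanism can conceal a relative change in $\beta$ of order $qsx^2$. The induced correlations reveal any relative change of larger order than $n^{-1/2}x^{-2}$. The error is largest when these agree, that is, when $x^4\asymp(qsn^{1/2})^{-1}$.

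## 5. Discussion

The factor model was introduced in this setting to make a likelihood tractable. Our results show that it also gives information about regression effects under nonignorable missingness.

Independence of the feature errors is essential for this purpose. Wong, Zeng, and Lin (2023) suggested allowing sparse off-diagonal elements in $\Sigma$. If the block of $\Sigma$ for the active features is unrestricted, then a small change to the proof of Theorem 2 shows that $\beta$ can be unidentified with any positive number of active features; see the end of Appendix A.3.

The results have limitations. They concern a normal linear outcome, and the logistic model remains open. Condition (2.1) does not let missingness depend on the individual errors of always-observed features, so it does not contain every missing-at-random mechanism. Finally, the tuning constants depend on $L$, and we have not studied their choice or the numerical performance of the estimator.

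## Appendix: Proofs of technical results

### A.1 Preliminary results

Subtracting linear functions of $X$ from $S$ and $Y$ does not change $\hat z,\hat G,\tilde G,\hat V$, or $\hat v$. We therefore take $\alpha=0$ and $\Gamma=0$. The constants $L_1,L_2,L_3$ are chosen in that order, and $c_0$ is chosen last. A term $O(x)$ is bounded by $Cx$, uniformly over indices.

Let $\lambda_j^{\mathrm T}$ be the $j$th row of $\Lambda$. The conditions imply that $d,r\le L^3$, that $\|\beta\|,\|\theta\|,\|a\|,\|\lambda_j\|\le C$, that $\tau^2\in[L^{-1},L]$, and that $|\theta_j|\asymp|\beta_j|$. Also, $(\sigma^2/\tau^2)\Sigma\preceq\Delta\preceq\Sigma$, so the eigenvalues of $\Delta$ lie in $[c,C]$.

**Lemma 1.** *There are a vector $\kappa$ with $\|\kappa\|\le C$ and a symmetric matrix $\Phi$ with eigenvalues in $[c,C]$ such that, with probability at least $1-Ce^{-t}$,*
$$
\hat z=\theta+\Lambda\kappa+O(\rho),\qquad \hat G=\Lambda\Phi\Lambda^{\mathrm T}+\Delta+O(\rho) \tag{A.1}
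$$
*entrywise, and $|\hat V-V|\le C(t/n)^{1/2}$. With the same probability, the second half contains at least $cn$ complete cases, their design matrix for $(X,Y)$ has full rank, and their average of $\|U\|^2$ is at most $C$.*

*Proof.* Since $P(\cdot\mid R=1)\le LP(\cdot)$, each component of $(X,Y,U,S)$ has sub-Gaussian norm at most $C$ given $R=1$.

Consider $\xi=v_1^{\mathrm T}X+v_2^{\mathrm T}(Y,U^{\mathrm T})^{\mathrm T}$ with $v_2\neq0$. Given $X$, this variable is normal with standard deviation at least $c\|v_2\|$. Hence $P(|\xi|\le c'\|v_2\|)\le1/(2L)$ for a small constant $c'$, and $\mathrm E(\xi^2\mid R=1)\ge c'^2\|v_2\|^2/2$. By (A2), we also have $\mathrm E(\xi^2\mid R=1)^{1/2}\ge L^{-1/2}\|v_1\|-C\|v_2\|$ for all $v_1,v_2$. Thus the second-moment matrix of $(X,Y,U)$ given $R=1$ has eigenvalues in $[c,C]$.

Project $U$ linearly on $(X,Y)$ under $P(\cdot\mid R=1)$. Let $\kappa$ be the coefficient of $Y$, and let $\Phi$ be the second-moment matrix of the residual. These have the stated bounds. By (2.2), the leading terms in (A.1) are the population versions of $\hat z$ and $\hat G$.

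Each half has at least $cn$ complete cases, except with probability $Ce^{-cn}\le Ce^{-t}$. By Bernstein's inequality and a union bound, all their sample second moments of $(X,Y,U,S)$ are within $C\rho$ of the population values, except with probability $Ce^{-t}$. Each entry of $\hat z$ and $\hat G$ is a locally Lipschitz function of boundedly many such moments, apart from a factor $1+O(1/n)$. This proves (A.1) and the last assertion. The bound for $\hat V$ is a chi-squared tail bound. ∎

Let $\mathcal A$ be the active set, and let $\mathcal N_h=J_h\setminus\mathcal A$. For $j\in\mathcal N_h$, we have $\theta_j=0$ and $\lambda_j=\psi_j$. Since $s\le c_0p$, the matrix $F_h=\sum_{j\in\mathcal N_h}\psi_j\psi_j^{\mathrm T}$ satisfies $F_h\succeq pI/(2L)$. This has two consequences for every $x\in\mathbb R^r$.

**(F1)** The vector $w$ with $w_j=\psi_j^{\mathrm T}F_h^{-1}x$ on $\mathcal N_h$ and zeros elsewhere satisfies $\Lambda^{\mathrm T}w=x$ and $\|w\|_\infty\le2L^2\|x\|/p$.

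**(F2)** $\sum_{j\in\mathcal N_h}|\lambda_j^{\mathrm T}x|\ge p\|x\|/(2L^2)$, because $|\lambda_j^{\mathrm T}x|\le L\|x\|$ on $\mathcal N_h$.

**Lemma 2.** *Under (A.1), the following statements hold.*

1. *$\mathcal T\subset\mathcal A$ and $\|\hat\theta-\theta\|_\infty\le C\rho$. For $j\in\mathcal T$, $|\hat\theta_j-\theta_j|\le|\theta_j|/2$ and $|\hat\theta_j|\ge c\rho$.*
2. *For $j\in\mathcal T$ and $h=1,2$, $\|\Lambda^{\mathrm T}u_{jh}\|\le C\rho$, $\theta^{\mathrm T}u_{jh}=\theta_j+O(\rho)$, and $\hat\Delta_{jj}=\Delta_{jj}+O(\rho)$.*

*Proof.* Let $E\subset\mathcal A$, $j\in J_h$, and $w\in\mathcal W(J_{3-h}\setminus E)$. Then $w_j=0$ and $\|w\|_1\le L_1$, so
$$
\hat z_j-(\hat Gw)_j=\zeta(w)\theta_j+\lambda_j^{\mathrm T}x(w)+O(\rho), \tag{A.2}
$$
where $\zeta(w)=1+\tau^2\theta^{\mathrm T}w$ and $x(w)=\kappa-\Phi\Lambda^{\mathrm T}w$.

Define $w^*$ to agree with $\hat w$ on $\mathcal A$. Off $\mathcal A$, let it be the vector on $\mathcal N_{3-h}$ given by (F1) for the target $\Phi^{-1}\kappa-\sum_{k\in\mathcal A}\hat w_k\lambda_k$. This target has norm at most $\|\Phi^{-1}\kappa\|+CL_1s/p\le\|\Phi^{-1}\kappa\|+1$. Thus $w^*$ is feasible if $L_1$ is large. Moreover, $x(w^*)=0$ and $\zeta(w^*)=\zeta(\hat w)$.

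We compare the objective (3.1) at $\hat w$ and $w^*$. The terms $|\zeta(\hat w)|\sum_{j\in J_h}|\theta_j|$ cancel, and (A.2) and (F2) yield
$$
\{p/(2L^2)-Cs\}\|x(\hat w)\|\le Cp\rho.
$$
Consequently, for a constant $C_1\ge1$,
$$
|\tilde\theta_j(E)-\zeta(\hat w)\theta_j|\le C_1\rho. \tag{A.3}
$$

For $E=\emptyset$, we have $|\zeta(\hat w)-1|\le Cs/p\le1/2$. Take $L_2=7C_1$. Then (A.3) gives $|\theta_j|>4C_1\rho$ on $\mathcal T$ and $|\theta_j|\le16C_1\rho$ off $\mathcal T$. In particular, $\mathcal T\subset\mathcal A$.

For $E=\mathcal T$, the vector $\hat w$ vanishes on $\mathcal T$, so $|\zeta(\hat w)-1|\le C\rho s/p$. Hence $|\hat\theta_j-\theta_j|\le2C_1\rho$ on $\mathcal T$ when $c_0$ is small. This proves part 1.

For part 2, let $u=e_j-v$ be feasible in Step 2, and let $k\in J_{3-h}\setminus\mathcal T$. Then $u_k=0$, $\theta_k=O(\rho)$, and $\|u\|_1\le1+L_1$. Therefore,
$$(\hat Gu)_k=\lambda_k^{\mathrm T}\Phi\Lambda^{\mathrm T}u+O(\rho).$$
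By (F1), some feasible $u$ has $\Lambda^{\mathrm T}u=0$ if $L_1$ is large. The minimum in Step 2 is thus $O(\rho)$, and (F2) gives $\|\Lambda^{\mathrm T}u_{jh}\|\le C\rho$. Because $v$ vanishes on $\mathcal T$, we have $\theta^{\mathrm T}v=O(\rho)$.

Finally, the supports of $u_{j1}$ and $u_{k2}$ are disjoint for distinct $j,k\in\mathcal T$, and they meet only at $j$ when $j=k$. Hence
$$
u_{j1}^{\mathrm T}\Delta u_{k2}=\sigma_j^2I(j=k)-\tau^2(\theta^{\mathrm T}u_{j1})(\theta^{\mathrm T}u_{k2}). \tag{A.4}
$$
Together with (A.1), this proves the claim for $\hat\Delta_{jj}$. ∎

**Lemma 3.** *If $L_3$ is large enough, then $\tau^2\in\mathcal I$ with probability at least $1-Ce^{-t}$.*

*Proof.* Condition on the first half and on $(X,Y,U,M)$ in the second half, and suppose that (A.1) and the last assertion of Lemma 1 hold. Let $m\ge cn$ be the residual degrees of freedom. By (2.2), expansion in an orthonormal basis of the residual space gives
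$$
\tilde G=m^{-1}\sum_{i=1}^m(\Lambda\tilde U_i+\tilde\eta_i)(\Lambda\tilde U_i+\tilde\eta_i)^{\mathrm T}.
$$
Here the $\tilde U_i$ are fixed, $m^{-1}\sum_i\|\tilde U_i\|^2\le C$, and the $\tilde\eta_i$ are independent $N(0,\Delta)$ vectors.

Let $B_h$ be the matrix with columns $u_{jh}$, for $j\in\mathcal T$. Its operator norm is at most $1+L_1(s/p)^{1/2}\le2$, and $\|\Lambda^{\mathrm T}B_h\|\le C|\mathcal T|^{1/2}\rho$. Let $H$ be $\hat\theta_{\mathcal T}\hat\theta_{\mathcal T}^{\mathrm T}$ with its diagonal set to zero. Then $\|H\|=\hat D$ and $\hat\theta_{\mathcal T}^{\mathrm T}H\hat\theta_{\mathcal T}=\hat D^2$. With $N=B_1HB_2^{\mathrm T}$,
$$
Q=m^{-1}\sum_i(\Lambda\tilde U_i+\tilde\eta_i)^{\mathrm T}N(\Lambda\tilde U_i+\tilde\eta_i).
$$
Lemma 2 gives $|\mathcal T|^{1/2}\rho\le C\|\hat\theta\|\le C$. We bound the three parts of $Q$ in turn.

The part quadratic in the $\tilde U_i$ is at most $C\hat D|\mathcal T|\rho^2\le C\hat D\hat\omega$ in absolute value.

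The cross part is centered normal with standard deviation at most $C\hat Dn^{-1/2}$. It is therefore at most $C\hat D(t/n)^{1/2}$ in absolute value, except with probability $2e^{-t}$.

For the part quadratic in the $\tilde\eta_i$, note that $\|N\|\le4\hat D$ and $t\le n$. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), this part is within $C\hat D(t/n)^{1/2}$ of its mean, except with probability $2e^{-t}$. By (A.4), the mean is $-\tau^2(B_1^{\mathrm T}\theta)^{\mathrm T}H(B_2^{\mathrm T}\theta)$. Since $\|B_h^{\mathrm T}\theta-\hat\theta_{\mathcal T}\|\le C|\mathcal T|^{1/2}\rho\le C\|\hat\theta\|$, the mean equals $-\tau^2\hat D^2+O(\hat D\hat\omega)$.

Thus $|Q+\tau^2\hat D^2|\le C\hat D\hat\omega$, with $C$ not depending on $L_3$. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* We work on the events of Lemmas 1 and 3. By Lemma 2, $\hat\Delta_{jj}\ge c$, so $\hat\beta_j$ has the sign of $\hat\theta_j$. Part 1 now follows from Lemma 2.

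Comparing Step 4 with (2.3) gives $|\hat\beta_j(y)-\beta_j|\le C\rho+C|\beta_j||y-\tau^2|$ for $j\in\mathcal A$ and $y\in[L^{-1},L]$. Both coefficients vanish off $\mathcal A$. Therefore,
$$
\|\hat\beta(y)-\beta\|\le Cs^{1/2}\rho+C\|\beta\|\,|y-\tau^2|,\qquad \|\hat\beta(y)\|\le C\|\beta\|. \tag{A.5}
$$

Next, we claim that
$$
|y-\tau^2|\le C\omega/D\quad\text{for all }y\in\mathcal I. \tag{A.6}
$$
Assume that $D>0$. Let $D_\theta\asymp D$ be the norm of the off-diagonal part of $\theta\theta^{\mathrm T}$. Lemma 2 gives $\hat\omega\le C\omega$ and
$$|\hat D-D_\theta|\le\|\hat\theta\hat\theta^{\mathrm T}-\theta\theta^{\mathrm T}\|\le C\omega.$$
If $\hat D\ge D_\theta/2$, then (A.6) follows because $\mathcal I$ contains $\tau^2$ and has length at most $2L_3\hat\omega/\hat D$. Otherwise $\omega/D\ge c$, and (A.6) follows from $|y-\tau^2|\le L$.

Projection onto an interval containing $\tau^2$ does not increase the distance to $\tau^2$. Hence
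$$|\hat\tau^2-\tau^2|\le|\hat V-\tau^2|\le A+C(t/n)^{1/2}.$$
Combining this with (A.5) and (A.6) proves part 2. ∎

*Proof of Corollary 1.* Keep both models fixed, take $t=\log n$, and let $n\to\infty$. The estimator has the same distribution under both models. By part 1 of Theorem 1, it recovers each active set with probability tending to one, so these sets agree. If the common set is empty, both coefficient vectors vanish. If it has at least two elements, then $D>0$ in both models, and $\hat\beta$ converges in probability to both vectors. ∎

### A.3 Proof of Theorem 2

We change $\tau^2$ while preserving $\Lambda$, $\theta$, and the diagonal of $\Delta$. We then use the mechanism to conceal the resulting change in the distribution of $(Y,U)$.

*The second parameter value.* Let $0<\delta\le cA_K$, with $c$ small, and define
$$
\tau'^2=\tau^2+\delta,\qquad \Sigma'=\Sigma+\delta\operatorname{diag}(\theta_1^2,\ldots,\theta_p^2),\qquad \beta'=\tau'^2\Sigma'^{-1}\theta,
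$$
$$
\sigma'^2=\tau'^2(1-\theta^{\mathrm T}\beta'),\qquad b=\frac{\Lambda^{\mathrm T}\beta'}{1-\theta^{\mathrm T}\beta'},\qquad \Delta'=\Sigma'-\tau'^2\theta\theta^{\mathrm T}.
$$
Direct calculation gives
$$
\beta_j'-\beta_j=\frac{\delta\theta_j\Delta_{jj}}{\sigma_j^2\sigma_j'^2}=\frac{\delta}{\tau^2}\beta_j+O(\delta|\beta_j|^3). \tag{A.7}
$$
The first equality shows that the active sets agree and that $\|\beta'-\beta\|\asymp\delta\|\beta\|$. Note that $1-\theta^{\mathrm T}\beta=\sigma^2/\tau^2\ge c$ and $\Lambda^{\mathrm T}\beta=(1-\theta^{\mathrm T}\beta)a$. The second equality in (A.7) then gives $\|\Lambda^{\mathrm T}(\beta'-\beta)\|\le C\delta$. It follows that $\sigma'^2=\sigma^2+O(\delta)$ and $\|b-a\|\le C\delta$. Also, $\Delta'-\Delta$ is $-\delta$ times the off-diagonal part of $\theta\theta^{\mathrm T}$. Thus $\Delta'$ has eigenvalues in $[c,C]$, and $\|\Delta'-\Delta\|\le C\delta D$.

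Write $U=(F,W)$, where $W=U^{(K)}$ and $F$ contains the other factors. Partition $a$ and $b$ in the same way, so that $\|a_W\|^2=A_K$. Define a linear map $T$ by
$$
T(F',W')=\Big(F',\ \mu W'+\frac{b_W(a_F-b_F)^{\mathrm T}F'}{\|b_W\|^2}\Big),\qquad \mu=\frac{(A_K-\delta)^{1/2}}{\|b_W\|}.
$$
Since $\|b-a\|\le C\delta$ and $A_K\le L$, we have $\|T-I\|\le C\delta/A_K$. In addition, $T^{\mathrm T}b=(a_F,\mu b_W)$.

Take independent $U'\sim N(0,I_r)$, $Z\sim N(0,1)$, and $\eta'\sim N(0,\Delta')$. In the second model, set
$$
U=TU',\qquad Y=b^{\mathrm T}U+\tau'Z,\qquad S=\Lambda U+\theta Y+\eta'.
$$
Then $S=\Psi'U'+\epsilon'$, where
$$\Psi'=\{\Psi+\theta(b-a)^{\mathrm T}\}T,\qquad \epsilon'=\tau'\theta Z+\eta'\sim N(0,\Sigma').$$
By the definition of $b$, we have $Y-\beta'^{\mathrm T}S=\tau'Z-\beta'^{\mathrm T}\epsilon'$. This variable has variance $\sigma'^2$ and is independent of $(U',\epsilon')$, because its covariance with $\epsilon'$ is $\tau'^2\theta-\Sigma'\beta'=0$. The construction is therefore a model of the form in Section 2, with standardized factors $U'$ and coefficient vector $\beta'$.

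Rows of $\Psi$ outside type $K$ are unchanged, since they have $\theta_j=0$ and no loading on $W$. Both $a$ and $b$ vanish on the factors specific to the other types, so rows in type $K$ acquire no loading on those factors. The block structure is thus preserved. Every row changes by $O(\delta/A_K)$, so (A3) holds with $2L$.

Under both models, $F$ is standard normal and
$$Y\mid F\sim N(a_F^{\mathrm T}F,\ \tau^2+A_K).$$
In particular, $V$ is unchanged, and (A4) holds with $2L$.

*Part 1.* Let $f$ and $f'$ be the two densities of $(Y,U)$. They are centered normal densities whose covariance matrices have eigenvalues in $[c,C]$ and differ by $O(\delta/A_K)$. By Pinsker's inequality, their total variation distance is at most $C\delta/A_K$.

Given $(Y,U,S)$, observe type $K$ with probability $\min(f,f')/f$ in the first model and $\min(f,f')/f'$ in the second. This thinning device is common in lower bounds for missing data; see Ma et al. (2024). Both mechanisms satisfy (2.1), and both have $P(R=0)\le C\delta/A_K$.

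Enlarge the data by revealing $U$ when $R=1$ and $F$ when $R=0$. This can only increase the total variation distance. On $\{R=1\}$, the subdensity of $(Y,U)$ is $\min(f,f')$ in both models. Because the distributions of $(Y,F)$ agree, their subdensities on $\{R=0\}$ also agree. Given $(Y,F)$ and $R=0$, the observed types have the same distribution in both models.

The only remaining difference is that, given $(Y,U)$ and $R=1$, the vector $S$ has covariance $\Delta$ in one model and $\Delta'$ in the other. Its conditional mean is the same. The Kullback–Leibler divergence between the enlarged samples is therefore at most $Cn\delta^2D^2$. Take
$$\delta=c\min\{qA_K,(n^{1/2}D)^{-1}\}$$
and apply Pinsker's inequality. If $D=0$, the divergence is zero.

*Part 2.* Take $\delta=c\min\{A_K/\log n,(n^{1/2}D)^{-1}\}$. Use the observation probability $1/2$ in the first model, and $f/(2f')$ truncated to $[1/4,3/4]$ in the second. We have
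$$|\log(f/f')|\le C(\delta/A_K)(1+Y^2+\|U\|^2).$$
For small $c$, the truncation is thus inactive on a ball that has probability at least $1-n^{-2}$ under both densities. The subdensities on $\{R=1\}$ then differ by at most $2n^{-2}$ in $L_1$. So do the subdensities of $(Y,F)$ on $\{R=0\}$. This adds $O(1/n)$ to the total variation distance between the samples, and the rest of the argument is unchanged. ∎

To verify the claim in Section 5, repeat part 1 with $\Sigma'=\Sigma+\delta\theta\theta^{\mathrm T}$ and $\delta=cqA_K$. Now $\Delta'=\Delta$, so the observed-data distributions are identical. However,
$$\beta'=\frac{\tau^2+\delta}{\tau^2+\delta\theta^{\mathrm T}\beta}\,\beta\ne\beta.$$

### A.4 Proof of Theorem 3

*Upper bound.* Fix $t$ large enough that the events used below hold together with probability at least $3/4$. Then $\rho\asymp(\log p/n)^{1/2}$. If $\beta=0$, no feature is selected and the error is zero.

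Otherwise, put $x=\|\beta\|$ and $g=s^{1/2}\rho+(n^{1/2}x)^{-1}$. The restriction on $\|\beta\|_\infty$ gives $D^2\ge x^4/2$. By (A.5) and (A.6),
$$
x|y-\tau^2|+\|\hat\beta(y)-\beta\|\le Cg\quad\text{for all }y\in\mathcal I. \tag{A.8}
$$
If $sx^2\ge1$, then $g\le Cs^{1/2}\rho$, and we are done. Suppose from now on that $sx^2<1$.

Let $\Omega=\Psi\Psi^{\mathrm T}+\Sigma$. Its submatrix on $\mathcal A$ has operator norm at most $Cs$. Given the unreserved subjects, $\hat\beta^{\mathrm T}S$ is normal with variance $\hat\beta^{\mathrm T}\Omega\hat\beta\le Csx^2$.

Because $P(R=0)\le q$, its $u$th quantile given $R=1$ lies between its unconditional quantiles at levels $u(1-q)$ and $u(1-q)+q$. For $u\in[1/5,4/5]$, these levels are within $q$ of $u$ and lie in $[1/10,9/10]$, where the standard normal quantile function is Lipschitz. By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-Ce^{-t}$,
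$$
|\hat v-\hat\beta^{\mathrm T}\Omega\hat\beta|\le C(q+n^{-1/2})sx^2.
$$
From (A.5), (A.8), and Lemma 2,
$$
|\hat\beta^{\mathrm T}\Omega\hat\beta-\beta^{\mathrm T}\Omega\beta|\le Csxg,\qquad
|\hat\tau^2\hat\theta^{\mathrm T}\hat\beta-\tau^2\theta^{\mathrm T}\beta|\le Cxg.
$$
Since $\tau^2=V-\beta^{\mathrm T}\Omega\beta+\tau^2\theta^{\mathrm T}\beta$, these bounds give
$$
x|\check V-\tau^2|\le C(qsx^3+xn^{-1/2}+sx^2g)\le C(qsx^3+s^{1/2}\rho),
$$
where the last step uses $sx^2<1$.

Projection onto $\mathcal I$ does not increase this error. Together with (A.5) and (A.8), this yields
$$
\|\check\beta-\beta\|\le Cs^{1/2}\rho+C\min\{qsx^3,\ (n^{1/2}x)^{-1}\}.
$$
The minimum is at most $(qsx^3)^{1/4}(n^{1/2}x)^{-3/4}=(qs)^{1/4}n^{-3/8}$.

*Lower bound.* Set $\sigma^2=\sigma_j^2=1$. Let each row of $\Psi$ be zero or a unit coordinate vector permitted by its type. Arrange that every coordinate vector occurs in a fixed fraction of each $J_h$, and that a fixed fraction of the rows are zero. Then (A3) holds with $L/2$ when $L$ is large.

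For the first term, let the data be complete. Among the zero rows, there is a family of $s$-subsets with pairwise symmetric differences at least $s/2$ and log-cardinality at least $cs\log p$ (Massart, 2007, Lemma 4.10). For each subset, let $\beta$ equal $(c'\log p/n)^{1/2}$ on that subset and zero elsewhere. These models belong to $\mathcal P(s,q)$, and their pairwise divergences are at most $c's\log p$. For small $c'$, Fano's inequality gives $\mathcal R(s,q)\ge c(s\log p/n)^{1/2}$.

If $s>qn^{1/2}$, then $(qs)^{1/4}n^{-3/8}\le(s/n)^{1/2}$, and nothing remains to be proved. Otherwise, choose $s$ features of type $K$ whose rows equal the same type-specific coordinate vector. Give them equal coefficients, with
$$\|\beta\|^2=x^2=(qsn^{1/2})^{-1/2}.$$
Then $A_K=sx^2\le1$, $V\le3$, $D\le x^2$, and $qA_K=(n^{1/2}x^2)^{-1}$.

Apply part 1 of Theorem 2 with $L/2$ in place of $L$. By (A.7), the nonzero entries of $\beta'$ are also equal, so both models belong to $\mathcal P(s,q)$. Their coefficient vectors satisfy
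$$
\|\beta'-\beta\|\ge c(n^{1/2}x)^{-1}=c(qs)^{1/4}n^{-3/8}.
$$
The total variation distance is at most $1/4$. Hence any estimator has error at least $\|\beta'-\beta\|/2$ with probability at least $3/8$ under one of the two models. ∎
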